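# Robust Simulation of Dynamic Stochastic Systems at a Cost Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust simulation estimates the worst-case performance of a model whose input distribution ranges over a $\phi$-divergence ball. When each run uses $T$ independent inputs from that distribution, the problem is nonconvex and infinite dimensional. We consider black-box outputs with values in $[0,1]$ and balls of radius $c/T$, with $c$ fixed. We determine exactly when the global worst-case value can be estimated with a number of runs that does not depend on $T$, the input space or the nominal distribution. This is possible for every $c$ and every accuracy if and only if the normalized function $\phi$ grows superlinearly and $\phi(t)/(t-1)^2$ has a positive, possibly infinite, limit at $t=1$. The main step shows that batching and shuffling the inputs turn a problem of any horizon into an approximately equivalent problem of bounded horizon. For the $\chi^2$-distance, the number of runs is polynomial in the reciprocal of the error. The results concern simulation cost, and the final optimization problem remains nonconvex.

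## 1 Introduction

The conclusions of a simulation study depend on an input distribution that is seldom known. The robust simulation (RS) approach of Hu and Hong (2015) reports the worst performance over all distributions near a nominal one, with nearness measured by a $\phi$-divergence as in Ben-Tal et al. (2013). For static models, which use one observation of the input per run, they reduce RS to convex optimization. They leave open the treatment of dynamic models, such as queues, in which a run consumes $T$ independent observations. They also ask which divergence should be selected and how the simulation error should be quantified.

For dynamic models, Lam (2016) expands the worst-case value over a Kullback-Leibler (KL) ball as the radius tends to zero. Ghosh and Lam (2019) discretize the input and apply a Frank-Wolfe stochastic approximation method, whose guarantees are local because the problem is nonconvex. Kharitenko et al. (2025) give convex relaxations for Wasserstein balls that are asymptotically tight for concave outputs. For static models, Li (2026) shows that the sample size can be bounded independently of the nominal distribution exactly when $\phi$ is superlinear. To our knowledge, no earlier work estimates the global worst case of a general dynamic model with a number of runs bounded independently of the horizon.

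In this paper we determine when this can be done, for bounded outputs and radius $c/T$. Theorem 1 gives a necessary and sufficient condition on $\phi$. It consists of superlinear growth and a condition at $t=1$ that has no static counterpart. The KL divergence and the $\chi^2$-distance satisfy it. The function $|t-1|^3$ does not, and neither does a quadratic with different coefficients on the two sides of 1. For smooth divergences, Theorem 4 compares the optimal number of runs with the cost of importance sampling for a single known alternative.

The idea is to group the inputs into a bounded number of batches and let the adversary change the distribution of a whole batch. This appears to give the adversary much more power, since inputs within a batch may now be dependent. We show that a random shuffle of all the inputs removes the advantage (Theorem 2). A bounded pool of batches can then be sampled, reused across runs and reweighted (Theorem 3).

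Several tools come from other areas. The analysis of the pool follows sampling theorems for dense constraint satisfaction (Alon et al. 2003; see Bernasconi et al. 2026 for large arity). It uses the conditioning argument of Raghavendra and Tan (2012), which also underlies information-theoretic de Finetti theorems (Berta et al. 2023). Our shuffling inequality is related to those of Axelrod et al. (2022) and Han and Niles-Weed (2024), who shuffle independent observations, whereas we shuffle batches with internal dependence. The role of likelihood-ratio tails in sampling cost is known from Chatterjee and Diaconis (2018) and Block and Shetty (2026). Results of a similar spirit include the dimension-free testers of De et al. (2020) and the variance estimators of Lam and Qian (2022), whose budget does not grow with the data size.

Our results have limitations. We estimate the worst-case value and do not construct a worst-case distribution. We count runs, and each run still processes $T$ inputs. The polynomial exponents are large, and the last step is a nonconvex program, although its size is bounded independently of $T$.

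Section 2 formulates the problem and states the main theorem. Sections 3 and 4 give the horizon reduction and the solution method. Section 5 discusses the selection of the divergence, Section 6 treats probability and value-at-risk, and Section 7 concludes. The proofs are in the Appendix.

## 2 Dynamic Robust Simulation Formulation

Let $\Xi$ be a Borel subset of a Euclidean space, $P_0$ a nominal distribution on $\Xi$, and $H:\Xi^T\to[0,1]$ a measurable output function. A *divergence function* is a convex $\phi:[0,\infty)\to[0,\infty]$ that is finite near 1 and has $\phi(1)=0$. A band constraint $a\le L\le b$ on the likelihood ratio (LR) is included by setting $\phi=\infty$ outside $[a,b]$.

Adding a multiple of $t-1$ to $\phi$ does not change the divergence. We therefore normalize $\phi$ so that its left and right derivatives at 1 are $-\alpha$ and $\alpha$, with $\alpha\ge0$. Then $\phi\ge0$. The RS value is

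$$V=\sup\Big\{\mathrm E_{P_0}\Big[H(\xi_1,\dots,\xi_T)\prod_{t=1}^TL(\xi_t)\Big]:\ L\ge0,\ \mathrm E_{P_0}[L]=1,\ \mathrm E_{P_0}[\phi(L)]\le\eta\Big\},\qquad \eta=\frac cT.\tag{1}$$

Any radius can be written in this form. In the calibration of Hu and Hong (2015), $\eta$ is inversely proportional to the data size, so $c$ is proportional to the ratio of run length to data size.

### 2.1 Simulation Cost

A procedure may sample from $P_0$ freely and evaluate $H$ at adaptively chosen points of $\Xi^T$. Each evaluation is a *run*. Let $R^*(T,c,\varepsilon)$ be the smallest $R$ with the following property: for every $(\Xi,P_0)$, some procedure makes at most $R$ runs and, for every $H$, estimates $V$ within $\varepsilon$ with probability at least $2/3$.

**Theorem 1.** *For a normalized divergence function $\phi$, we have $\sup_TR^*(T,c,\varepsilon)<\infty$ for all $c,\varepsilon>0$ if and only if both of the following hold:*

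*(A) $\phi(t)/t\to\infty$ as $t\to\infty$;*

*(B) $\lim_{t\to1}\phi(t)/(t-1)^2$ exists in $(0,\infty]$.*

The procedure that proves sufficiency is nonadaptive and uses $P_0$ only through samples.

### 2.2 Regular Ambiguity Sets

We work with the centered LR $x=L-1$. For $K\ge2$, a *$K$-regular system* consists of a closed interval $I$ and at most $K$ functions $f_i:\Re\to\Re$ such that

- $[-1/K,1/K]\subset I\subset[1/K-1,K-1]$;
- $f_i(0)=f_i'(0)=0$, $0\le f_i''\le K$, and $f_i''$ is $K$-Lipschitz;
- $f_1(x)\ge x^2/K$ on $I$.

For a distribution $\mu$ on any space, define

$$\mathbb A(\mu,r)=\{x:\ x\text{ takes values in }I,\ \mathrm E_\mu[x]=0,\ \mathrm E_\mu[f_i(x)]\le r\text{ for all }i\}.$$

Let $V_{\mathbb A}$ be the supremum of the objective in (1) over $L-1\in\mathbb A(P_0,1/T)$.

**Proposition 1.** *Suppose (A) and (B) hold. For all $c>0$ and $\varepsilon\in(0,1)$, there is a regular system, not depending on $T,\Xi,P_0$ or $H$, such that $|V-V_{\mathbb A}|\le\varepsilon$.*

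We fix a $K$-regular system in Sections 3 and 4. The letter $C$ denotes an absolute constant unless stated otherwise.

## 3 Reduction of the Horizon

Choose a batch length $1\le B\le T$ and put

$$m=\lceil T/B\rceil,\qquad s=B/T,\qquad \mu=P_0^B.$$

Note that $1\le ms\le2$. Given batches $\zeta_1,\dots,\zeta_m\in\Xi^B$, permute their $mB$ entries uniformly at random and feed the first $T$ to the model. Let $h(\zeta_1,\dots,\zeta_m)$ be the expected output. For $1\le M\le\infty$, define

$$U_M=\sup_{y\in\mathbb A(\mu,s)}\mathrm E_\mu\Big[h(\zeta_1,\dots,\zeta_m)\min\Big\{\prod_{j=1}^m(1+y(\zeta_j)),M\Big\}\Big].$$

Then $U:=U_\infty$ is an RS value of the same kind as $V_{\mathbb A}$, with horizon $m$. The loss from truncating at $M$ is measured by

$$\pi(M)=\sup_{x\in\mathbb A(P_0,1/T)}\mathrm E_{P_0}\Big[\Big(\prod_{t=1}^T(1+x(\xi_t))-M\Big)^+\Big].$$

**Theorem 2.** *Let $\Delta=CK^4s^{1/6}$, or $\Delta=0$ if $B=1$. Then*

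$$V_{\mathbb A}-\pi(M)-\Delta\le U_M\le U\le V_{\mathbb A}+\Delta .$$

*In particular, $|U-V_{\mathbb A}|\le\Delta$.*

The error is small once the number of batches is large, however long they are. The proof rests on two lemmas. The first shows that shuffling removes the dependence within batches.

**Lemma 1.** *Let $Q$ be a distribution on $\Xi^B$ whose $B$ marginals all equal $P$. Suppose $\rho^2:=\chi^2(Q\|P^B)<e^{-2}$. Let $Q_m$ be the distribution obtained by concatenating $m$ independent draws from $Q$ and permuting all entries uniformly. Then, for all $m$ and $B$,*

$$\chi^2(Q_m\|P^{mB})^{1/2}\le\frac{e\rho}{1-e\rho}.$$

Without the shuffle, the $\chi^2$-distance would be $(1+\rho^2)^m-1$. The second lemma shows that, near the nominal distribution, every regular divergence is approximately additive, as the KL divergence is exactly.

**Lemma 2.** *Let $f(0)=f'(0)=0$ and $0\le f''\le K$, with $f''$ $K$-Lipschitz. Let $\xi_1,\dots,\xi_B$ be i.i.d.*

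*(a) If $\mathrm E[x(\xi_1)]=0$ and $\sigma^2:=B\,\mathrm E[x(\xi_1)^2]\le1$, then $W=\prod_t(1+x(\xi_t))$ satisfies*

$$\mathrm E[f(W-1)]\le B\,\mathrm E[f(x(\xi_1))]+2K\sigma^3 .$$

*(b) If $y$ is a symmetric, square-integrable function of $\xi_1,\dots,\xi_B$ with mean zero, and $x(\xi_1)=\mathrm E[y\mid\xi_1]$, then $B\,\mathrm E[x^2]\le\mathrm E[y^2]$ and*

$$B\,\mathrm E[f(x)]\le\mathrm E[f(y)]+2K(\mathrm E[y^2])^{3/2}.$$

## 4 Solution Method

The batch problem is still infinite dimensional. We replace $\mu$ by a sample of batches and reuse those batches across runs.

**Batch, Shuffle and Reweight**

**Step 1.** Generate a pool $\zeta_1,\dots,\zeta_N$ of independent batches from $P_0^B$.

**Step 2.** For $r=1,\dots,R$, draw independent uniform indices $i_{r1},\dots,i_{rm}$ from $\{1,\dots,N\}$. Concatenate the corresponding batches, shuffle the entries, and run the model on the first $T$. Record the output $H_r$.

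**Step 3.** Return the optimal value $\hat V$ of

$$\begin{aligned}\text{maximize}\quad&\frac1R\sum_{r=1}^RH_r\min\Big\{\prod_{j=1}^mw_{i_{rj}},M\Big\}\\ \text{subject to}\quad&w_i-1\in I,\quad\frac1N\sum_iw_i=1,\quad\frac1N\sum_if_\ell(w_i-1)\le s\ \text{ for all }\ell.\end{aligned}\tag{2}$$

Let $\hat U_M$ be the optimal value when the objective of (2) is replaced by its conditional expectation given the pool.

**Proposition 2.** *If $\theta\in(0,1)$ and $N\ge(Km/\theta)^C$, then*

$$U_M-3\theta\le\mathrm E[\hat U_M]\le U+4\theta,\qquad \mathrm{Var}(\hat U_M)\le m^2K^2/N.$$

**Theorem 3.** *For every $K$-regular system, $T\ge1$, $\varepsilon\in(0,1)$ and finite $M\ge1$, one can choose $B,N,R$ with $m,N\le(K/\varepsilon)^C$ and $R\le M(K/\varepsilon)^C$ such that, for all $\Xi,P_0,H$,*

$$\Pr\{V_{\mathbb A}-\pi(M)-\varepsilon\le\hat V\le V_{\mathbb A}+\varepsilon\}\ge0.9 .$$

*Moreover, $\pi(M)\le e^K/(4M)$.*

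**Remark 1.** The model may contain further independent randomness with a known distribution. The proof uses only that $H_r\in[0,1]$ has the correct conditional mean.

## 5 Selection of the $\phi$-Divergence

Table 1 applies Theorem 1 to the divergences listed by Hu and Hong (2015). A finite upper band on the LR repairs a failure of (A). No band repairs a failure of (B).

**Table 1: Divergences for which the number of runs is bounded in $T$**

| Divergence | (A) | (B) | Bounded |
|---|---|---|---|
| KL, J-divergence, $\chi^2$-distance | yes | yes | yes |
| Cressie-Read of order above 1 | yes | yes | yes |
| $\chi$-distance of order in $(1,2)$ | yes | yes | yes |
| $\chi$-distance of order above 2 | yes | no | no |
| Burg, Neyman $\chi^2$, Hellinger, variation | no | yes | no |
| Cressie-Read of order below 1 | no | yes | no |

The reason for (B) is as follows. A bounded number of runs cannot distinguish an output that depends on a common feature of the inputs from one that depends on a rarer feature. The adversary exploits these two features with LRs at different distances from 1. The worst-case values agree only if $\phi$ has the same curvature at both distances.

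We now quantify the cost. Lower bounds come from the following lemma.

**Lemma 3.** *Let $L\ge0$ be a function on $[0,1]$ with $\int L=1$ and $\int\phi(L)\le c/T$. If $A\subset[0,1]^T$ has Lebesgue measure $|A|$ and $\int_A\prod_tL(u_t)\,du>2\varepsilon$, then $R^*(T,c,\varepsilon)\ge1/(3|A|)$.*

Let $M(\varepsilon)$ be the smallest $M\ge1$ such that $\mathrm E[(L_1\cdots L_T-M)^+]\le\varepsilon$ for all i.i.d. $L_t\ge0$ with $\mathrm E[L_t]=1$ and $\mathrm E[\phi(L_t)]\le c/T$. This is the truncation level needed for importance sampling of any one known member of the ball.

Call $\phi$ *smooth* if it is obtained, possibly by imposing a band, from a convex function $\tilde\phi\in C^3(0,\infty)$ with $\tilde\phi''(1)>0$ and $\tilde\phi''(t)+|\tilde\phi'''(t)|$ bounded by a polynomial in $t+1/t$.

**Theorem 4.** *Let $\phi$ be smooth and satisfy (A). Let $c>0$ and $0<\varepsilon<1/3$, and choose $b_*\ge2$ with $\phi(b_*)/(b_*-1)\ge8c/\varepsilon$. Then, for every $T$,*

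$$\tfrac13M(3\varepsilon)\le R^*(T,c,\varepsilon)\le M(\varepsilon/2)\Big(\frac{b_*(c+1/c)}{\varepsilon}\Big)^{C_\phi},$$

*where $C_\phi$ depends only on $\phi$.*

**Example 5.1.** For the $\chi^2$-distance, take $b_*=2+8c/\varepsilon$. The product LR has second moment at most $e^c$, so $M(\varepsilon)\le e^c/\varepsilon$. Lemma 3 applies to $L=(1+\eta)1_{[0,1/(1+\eta)]}$, with $A$ the support of the product. Hence

$$e^c/3\le\sup_TR^*(T,c,\varepsilon)\le e^c\big((c+1/c)/\varepsilon\big)^C .$$

**Example 5.2.** For the KL divergence, let $c\ge1$ and $\varepsilon<1/4$. Take $b_*=e^{1+8c/\varepsilon}$. The product LR $Y$ satisfies $\mathrm E[Y(\log Y)^+]\le c+1$, so $M(\varepsilon)\le e^{(c+1)/\varepsilon}$.

For a lower bound, let $L=\lambda:=e^{c/(4\varepsilon)}$ on a set of measure $4\varepsilon/(T\lambda)$, and let $L$ be constant elsewhere. Its divergence is at most $c/T$. The event that some input falls in this set has probability at least $1-e^{-4\varepsilon}>2\varepsilon$ under $L$, and nominal probability at most $4\varepsilon/\lambda$. Hence, for every $T$,

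$$e^{c/(4\varepsilon)}/3\le R^*(T,c,\varepsilon)\le e^{Cc/\varepsilon}.$$

## 6 Probability and Value-at-Risk Performance Measures

Probabilities are covered by taking $H$ to be an indicator. For value-at-risk (VaR), let $G$ be a real-valued output, possibly unbounded. Let $V_u(\beta)$ be the supremum of $\mathrm{VaR}_{1-\beta}(G)$ over the ball in (1). Let $\hat V(v)$ be our estimate for $H=1_{\{G>v\}}$. Since the procedure is nonadaptive, one set of runs serves all $v$.

**Corollary 1.** *Suppose (A) and (B) hold and $0<\varepsilon<\min\{\beta,1-\beta\}$. With a number of runs depending only on $\phi,c,\varepsilon$, the estimate $\hat v=\inf\{v:\hat V(v)\le\beta\}$ satisfies*

$$\Pr\{V_u(\beta+\varepsilon)\le\hat v\le V_u(\beta-\varepsilon)\}\ge0.8 .$$

## 7 Conclusions

For bounded outputs and radius $c/T$, the global worst case of a dynamic model can be estimated with a number of runs bounded in the horizon exactly when (A) and (B) hold. Among such divergences the choice still matters. The cost is polynomial in $1/\varepsilon$ for the $\chi^2$-distance and exponential for the KL divergence. The optimal exponents, efficient solution of (2) for structured models, and expectations of unbounded outputs remain open.

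## A Appendix

### A.1 Preliminary Facts

Write $P_x=(1+x)\mu$ for a centered LR $x$, and TV for total variation distance.

**(F1)** We have $\mathrm{TV}(P_x^n,P_{x'}^n)\le\frac n2\mathrm E|x-x'|$. If $1+x'\ge a_0>0$, then also

$$\mathrm{TV}(P_x^n,P_{x'}^n)\le\big(n\,\mathrm E[(x-x')^2]/(2a_0)\big)^{1/2}.$$

The second bound follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

**(F2)** Suppose $x\in\mathbb A(\mu,(1+\delta)r)$ and $nr\le2$. Then $x/(1+\delta)\in\mathbb A(\mu,r)$ by convexity. By (F1), the two $n$-fold products are within $K\delta$ in TV.

**(F3)** Let $x$ be integrable and let $J\ni0$ be a closed interval. There is a mean-zero $x'$ with values in $J$, lying between $0$ and $x$ pointwise, such that

$$\mathrm E|x-x'|\le2\,\mathrm E[\mathrm{dist}(x,J)]+|\mathrm E[x]|.$$

To see this, project $x$ onto $J$ and scale down the positive or the negative part until the mean is zero. The operation cannot increase any convex function that is minimized at 0.

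### A.2 Proof of Lemma 1

Put $n=mB$ and work in $L^2(P^n)$. Recall the Hoeffding decomposition $v=\sum_{A}v_A$ into orthogonal components, where $v_A$ depends only on the coordinates in $A$ and has mean zero in each of them.

Let $u=dQ/dP^B-1$, so $\|u\|=\rho$. The marginals of $Q$ equal $P$, so $u$ has only components with $|A|\ge2$. Let $\Pi$ average over all permutations of the $n$ coordinates. Let $v_k$ be the product of $u$ over the first $k$ batches, so $\|v_k\|=\rho^k$. Expanding the product density gives

$$\frac{dQ_m}{dP^n}-1=\sum_{k=1}^m\binom mk\Pi v_k .$$

The components of $v_k$ are indexed by subsets of the first $kB$ coordinates of size $d\ge2k$. For a component $v_A$ with $|A|=d$, the function $\Pi v_A$ is an average of $\binom nd$ orthogonal functions, each of norm at most $\|v_A\|$. Thus $\|\Pi v_A\|\le\binom nd^{-1/2}\|v_A\|$. By the Cauchy-Schwarz inequality, the degree-$d$ part $v_{k,d}$ of $v_k$ satisfies

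$$\|\Pi v_{k,d}\|^2\le\frac{\binom{kB}d}{\binom{mB}d}\|v_{k,d}\|^2\le\Big(\frac km\Big)^{2k}\|v_{k,d}\|^2 .$$

Different degrees remain orthogonal after applying $\Pi$, so $\|\Pi v_k\|\le(k\rho/m)^k$. Since $\binom mk\le(em/k)^k$, the sum has norm at most $\sum_{k\ge1}(e\rho)^k$. □

### A.3 Proof of Lemma 2

In both parts write $x_t=x(\xi_t)$, $S_t=x_1+\dots+x_t$, $S=S_B$ and $\sigma^2=\mathrm E[S^2]$. By Taylor's formula and $\mathrm E[f'(S_{t-1})x_t]=0$,

$$\mathrm E[f(S_t)-f(S_{t-1})-f(x_t)]=\mathrm E\Big[x_t^2\int_0^1(1-v)\{f''(S_{t-1}+vx_t)-f''(vx_t)\}\,dv\Big].$$

The right side is at most $K\sigma^3/(2B)$ in absolute value. Summing over $t$ gives

$$|\mathrm E[f(S)]-B\,\mathrm E[f(x_1)]|\le K\sigma^3/2.\tag{3}$$

(a) Let $D=W-1-S$. Then $\mathrm E[D^2]=(1+\sigma^2/B)^B-1-\sigma^2\le\sigma^4$. Also

$$f(S+D)\le f(S)+K|S||D|+KD^2/2 .$$

Take expectations and use (3).

(b) Let $D=y-S$. It is orthogonal to every square-integrable function of a single $\xi_t$, so $\sigma^2+\mathrm E[D^2]=\mathrm E[y^2]$. Put $G=f'(S)-\sum_tf'(x_t)$. By convexity and orthogonality,

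$$\mathrm E[f(y)]\ge\mathrm E[f(S)]+\mathrm E[f'(S)D]=\mathrm E[f(S)]+\mathrm{Cov}(G,D).$$

Let $G_t$ be $G$ with $x_t$ replaced by 0. Then

$$|G-G_t|=\Big|\int_0^{x_t}\{f''(S-x_t+v)-f''(v)\}\,dv\Big|\le K|S-x_t||x_t| .$$

The Efron-Stein inequality gives $\mathrm{Var}(G)\le\sum_t\mathrm E[(G-G_t)^2]\le K^2\sigma^4$. Hence $|\mathrm{Cov}(G,D)|\le K(\mathrm E[y^2])^{3/2}$, and (3) finishes the proof. □

### A.4 Proof of Theorem 2

If $B=1$, then $h$ is the symmetrization of $H$ and the claim is immediate. Otherwise we may assume $CK^4s^{1/6}<1$ with $C$ large. This ensures all the smallness conditions used below.

*Upper bound.* Let $y\in\mathbb A(\mu,s)$. Symmetrizing $y$ within the batch preserves feasibility and the objective, so assume $y$ is symmetric. Put $x=\mathrm E[y\mid\xi_1]$, which takes values in $I$. Since $\mathrm E[y^2]\le Ks$, Lemma 2(b) gives

$$x\in\mathbb A(P_0,(1+\delta)/T),\qquad\delta=2K^{5/2}s^{1/2}.$$

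The marginals of $Q=(1+y)\mu$ equal $P=(1+x)P_0$. Let $W=\prod_{t\le B}(1+x(\xi_t))$. With expectations taken under $\mu$,

$$D:=\mathrm E\Big[\frac{(W-1)^2}W\Big]=\Big(1+\mathrm E\Big[\frac{x^2}{1+x}\Big]\Big)^B-1\le e^{K^2s}-1\le2K^2s .$$

On $\{W<1/2\}$ we have $y^2/W\le4K^2(W-1)^2/W$. Therefore

$$\chi^2(Q\|P^B)\le2\,\mathrm E[y^2/W]+2D\le4Ks+(8K^2+2)D\le20K^4s .$$

The objective of $y$ is the mean of $H$, applied to the first $T$ entries, under $Q_m$. By Lemma 1 it is at most $\mathrm E_{P^T}[H]+CK^2s^{1/2}$. By (F2), $\mathrm E_{P^T}[H]\le V_{\mathbb A}+K\delta$.

*Lower bound.* Let $x\in\mathbb A(P_0,1/T)$. Now put $\delta=s^{1/6}$, $\tilde x=(1-\delta)x$ and $W=\prod_{t\le B}(1+\tilde x(\xi_t))$. Lemma 2(a), with $\sigma^2\le Ks$, gives

$$\mathrm E[f_i(W-1)]\le(1-\delta)s+2K(Ks)^{3/2}\le s .$$

To control the range of $W$, let $g(z)=\gamma(\mathrm{dist}(z,(1-\delta)I))$, where $\gamma(0)=\gamma'(0)=0$ and $\gamma''(v)=6\min\{v,1\}$. Lemma 2(a) applies to $g$ with constant 6, and $g(\tilde x)=0$. Thus $\mathrm E[g(W-1)]\le12(Ks)^{3/2}$.

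Points outside $I$ are at distance at least $\delta/K$ from $(1-\delta)I$, so $\mathrm{dist}(z,I)\le(K/\delta)^2g(z)$. By (F3), there is $y\in\mathbb A(\mu,s)$ with

$$\mathrm E|1+y-W|\le24K^{7/2}s^{7/6}.$$

Define $Y'=\prod_{t\le mB}(1+\tilde x(\xi_t))$ and $Y=\prod_{t\le T}(1+x(\xi_t))$. Using (F1), $ms\le2$ and $mB-T<B$, we obtain

$$\mathrm E\Big|\prod_{j\le m}(1+y(\zeta_j))-Y'\Big|\le48K^{7/2}s^{1/6},\qquad\mathrm E|Y'-Y|\le2K\delta+\sqrt{2Ks}.$$

Since $Y'$ is symmetric in all $mB$ inputs, $\mathrm E[h\min\{Y',M\}]=\mathrm E[H\min\{Y',M\}]$. Consequently

$$U_M\ge\mathrm E[H\min\{Y,M\}]-\Delta\ge\mathrm E[HY]-\pi(M)-\Delta .$$

Take the supremum over $x$. □

### A.5 Proof of Proposition 2

The feasible set of (2) does not depend on the pool. Changing one batch changes the expected objective of any feasible $w$ by at most $mK/N$. The variance bound follows from the Efron-Stein inequality. Below we use that $f_i\le K^3$ on $I$ and that $f_i$ is $2K^2$-Lipschitz on $[-2K,2K]$.

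*Lower bound.* Fix $y\in\mathbb A(\mu,s)$ and put $\delta=\theta/(2K^2m)$. Let $\bar y$ be the pool average of $y$. Let $\mathcal G$ be the event that $|\bar y|\le\delta s/(4K^2)$ and that the pool average of each $f_i(y)$ is at most $s+\delta s/2$.

On $\mathcal G$, the weights $w_i=1+(1-\delta)(y(\zeta_i)-\bar y)$ are feasible, and $w_i\ge(1-\theta/m)(1+y(\zeta_i))$. Keeping only tuples of distinct indices, we obtain

$$\mathrm E[\hat U_M]\ge(1-\theta)\Big(1-\frac{m^2}N\Big)\mathrm E\Big[1_{\mathcal G}\,h(\zeta_1,\dots,\zeta_m)\min\Big\{\prod_{j\le m}(1+y(\zeta_j)),M\Big\}\Big].$$

Removing $1_{\mathcal G}$ changes the last expectation by at most $\tilde{\Pr}(\mathcal G^c)$, where under $\tilde{\Pr}$ the first $m$ batches are drawn from $(1+y)\mu$. This change of measure shifts the mean of each pool average by at most $mK^3/N$. Chebyshev's inequality and $s\ge1/m$ then give $\tilde{\Pr}(\mathcal G^c)\le\theta$ for $N\ge(Km/\theta)^C$. The lower bound follows.

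*Upper bound.* It suffices to treat $M=\infty$. Choose a $\theta$-optimal $w$ measurably, from a countable dense subset of the feasible set. Permute the pairs $(\zeta_i,w_i)$ uniformly, so that they are exchangeable. Given these pairs, let $Z_i$ be independent Bernoulli variables with means $w_i/K$, and put $D_i=(\zeta_i,Z_i)$.

Let $n=\lceil Km/\theta\rceil$. For a sequence of $n$ such pairs, let $\Gamma$ be $h$ evaluated at the first $m$ batches with $Z=1$, or 0 if there are fewer than $m$. Suppose the pairs are i.i.d., with acceptance probability $w/K$ for an LR $w$. Then the accepted batches follow the reweighted distribution, and $m$ acceptances take $Km$ trials on average. By Markov's inequality, $\mathrm E[\Gamma]$ is at most the reweighted mean of $h$ and at least that mean minus $\theta$.

Sampling $n$ pool members with and without replacement differ by at most $n^2/N$ in TV. Hence, for every $k\le N-n$,

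$$\mathrm E[\hat U_\infty]\le\mathrm E[\Gamma(D_{k+1},\dots,D_{k+n})]+2\theta+n^2/N.\tag{4}$$

We next choose $k$ so that these pairs are nearly independent given $\mathcal C=(D_1,\dots,D_k)$. Let $\nu$ be the product of $\mu$ and a fair coin. Let $e_k$ be the expected KL divergence from $\nu$ of the law of $D_{k+1}$ given $\mathcal C$. The joint density of $D_1,\dots,D_N$ with respect to $\nu^N$ is at most $2^N$, so $\sum_{k<N}e_k\le N\log2$. By exchangeability, $e_{k+j}-e_k$ equals the conditional mutual information

$$\mathrm I(D_{k+j+1};D_{k+1},\dots,D_{k+j}\mid\mathcal C)\ge0 .$$

Thus $e_k$ is nondecreasing, and $e_k\le2$ for $k\le N/2$.

Put $\ell=\lceil n/\theta^2\rceil$, and take $N\ge2n\ell$. Some $k\in\{0,n,\dots,(\ell-1)n\}$ has $e_{k+n}-e_k\le2/\ell$. For this $k$, the conditional law of $(D_{k+1},\dots,D_{k+n})$ has expected KL divergence at most $2n/\ell$ from the product of its marginals. By Pinsker's inequality, passing to that product changes $\mathrm E[\Gamma]$ by at most $\theta$.

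It remains to show that the common marginal is nearly feasible. Given $\mathcal C$, let $\mu_{\mathcal C}$ be the law of $\zeta_{k+1}$. Its acceptance probability is $\bar w/K$, where $\bar w=\mathrm E[w_{k+1}\mid\mathcal C,\zeta_{k+1}]$ can be taken to have values in $1+I$ everywhere. The batches are independent, and $\mathcal C$ contains only $k$ bits besides the first $k$ batches. Therefore

$$(N-k)\,\mathrm I(\zeta_{k+1};\mathcal C)\le k\log2 .$$

Put $\gamma=(n\ell/N)^{1/4}$. By the Pinsker and Markov inequalities, $\mathrm{TV}(\mu_{\mathcal C},\mu)\le\gamma$ with probability at least $1-\gamma$.

Feasibility of $w$, exchangeability of the indices above $k$, and Jensen's inequality give

$$|\mathrm E_{\mu_{\mathcal C}}[\bar w]-1|\le\frac{kK}{N-k},\qquad\mathrm E_{\mu_{\mathcal C}}[f_i(\bar w-1)]\le\frac{sN}{N-k}.$$

On the event $\mathrm{TV}(\mu_{\mathcal C},\mu)\le\gamma$, it follows that

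$$|\mathrm E_\mu[\bar w]-1|\le3K\gamma,\qquad\mathrm E_\mu[f_i(\bar w-1)]\le s(1+2K^3m\gamma).$$

By (F3), there is $y\in\mathbb A(\mu,s(1+2K^3m\gamma))$ with $\mathrm E_\mu|\bar w-1-y|\le3K\gamma$. Replacing $(\mu_{\mathcal C},\bar w)$ by $(\mu,1+y)$ changes the law of each pair by at most $4\gamma$ in TV. Combining (4) with (F2), we obtain

$$\mathrm E[\hat U_\infty]\le U+3\theta+n^2/N+\gamma(1+4n+2K^4m).$$

This is at most $U+4\theta$ for $N\ge(Km/\theta)^C$. □

### A.6 Proof of Theorem 3

Let $m_0=\lceil(2CK^4/\varepsilon)^6\rceil$, with $C$ from Theorem 2, and put $B=\max\{1,\lfloor T/m_0\rfloor\}$. Then $m\le2m_0$ and $\Delta\le\varepsilon/2$. Put $\theta=\varepsilon/20$. Choose $N\le(K/\varepsilon)^C$ large enough that Proposition 2 applies and $|\hat U_M-\mathrm E[\hat U_M]|\le\theta$ with probability at least $0.95$.

Condition on the pool. Round each coordinate of a feasible $w$ down to the grid $\{K^{-1}(1+\theta/m)^j:j\ge0\}$. There are at most $(5mK/\theta)^N$ rounded vectors. Rounding decreases each summand of (2) by a factor of at most $e^\theta$.

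For a rounded vector, the summands are i.i.d., lie in $[0,M]$ and have mean at most 1. Their variance is therefore at most $M$. By Bernstein's inequality, their average deviates from its mean by more than $\theta$ with probability at most $2\exp(-R\theta^2/(3M))$. Take

$$R=\big\lceil3M\theta^{-2}\{N\log(5mK/\theta)+\log40\}\big\rceil .$$

A union bound gives $|\hat V-\hat U_M|\le5\theta$ with probability at least $0.95$. Theorem 2 and Proposition 2 now yield the first claim.

Finally, the product LR $Y$ satisfies $\mathrm E[Y^2]\le(1+K/T)^T\le e^K$, and $(Y-M)^+\le Y^2/(4M)$. □

### A.7 Proof of Proposition 1

Write $\phi_0(x)=\phi(1+x)$.

*Restricting the range.* By (A), choose $b_*\ge2$ with $\phi(b_*)/(b_*-1)\ge8c/\varepsilon$. By (B) and convexity, there is $\kappa>0$ with $\phi_0(x)\ge\kappa x^2$ on $J=[-1,b_*-1]$.

Every feasible $L$ has $\mathrm E[(L-b_*)^+]\le\varepsilon/(8T)$. By (F3) and (F1), restricting $x$ to $J$ costs at most $\varepsilon/8$. (Li (2026) uses the same truncation for static models.) Next multiply $x$ by $1-a_0$, where $a_0=\min\{1/2,\kappa\varepsilon^2/(32c)\}$. By (F1), this costs at most $\sqrt{a_0c/(2\kappa)}\le\varepsilon/8$. Define

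$$I=(1-a_0)\big(J\cap\overline{\mathrm{dom}\,\phi_0}\big).$$

Then $I$ lies in the interior of $\mathrm{dom}\,\phi_0$, and $1+I\subset[a_0,b_*]$. Let $\mathbb L_I$ be the set of feasible $x$ with values in $I$, and let $V_I$ be the supremum over it. We have shown

$$V-\varepsilon/4\le V_I\le V.\tag{5}$$

The quantities $I,\kappa,a_0$ are now fixed. By (F1), it suffices to find, for each small $\delta>0$, a regular system with two properties:

- $\mathbb L_I\subset\mathbb A(P_0,1/T)$;
- every $x\in\mathbb A(P_0,1/T)$ has some $x''\in\mathbb L_I$ with $T\,\mathrm E[(x-x'')^2]\to0$ as $\delta\to0$, uniformly in $x$, $T$ and $P_0$.

*Case 1: the limit in (B) is finite.* Let $\omega$ be a smooth probability density supported in $[1-\delta,1]$, and put $\phi_1(x)=\int\phi_0(vx)\omega(v)\,dv$. Then $\phi_1$ is convex and $\phi_0((1-\delta)x)\le\phi_1(x)\le\phi_0(x)$. For $x\ne0$,

$$\phi_1''(x)=x^{-2}\int\phi_0(vx)\,(v^2\omega(v))''\,dv .$$

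By (B), this has a finite limit at 0, so $\phi_1\in C^2(I)$. Approximate $\phi_1''$ uniformly by a nonnegative, bounded Lipschitz function and integrate twice from 0. This gives $f$ with $|f-\phi_1|\le\delta\kappa x^2$ on $I$.

Use the system $f_1=\kappa x^2/c$ and $f_2=f/(c(1+\delta))$. It is regular for some $K$, and its feasible set contains $\mathbb L_I$. Every $x$ in that set satisfies $\mathrm E[\phi_1(x)]\le(1+2\delta)\eta$. Hence $x''=(1-\delta)x/(1+2\delta)\in\mathbb L_I$, and $T\,\mathrm E[(x-x'')^2]\le9\delta^2c/\kappa$.

*Case 2: the limit is infinite.* Choose $\tau>0$ with $\phi_0(x)\ge x^2/\delta$ for $|x|\le\tau$, and put

$$g(x)=\delta^{-1}\tau^2\big(\sqrt{1+x^2/\tau^2}-1\big).$$

Then $\min\{x^2,\tau^2\}/(3\delta)\le g\le\phi_0$. Let $\Lambda=3c\delta/\tau^2$. Since $\phi_0(z)=\alpha|z|+o(|z|)$, we can choose $T_0\ge2\Lambda$ such that

$$\phi_0(z)\le\alpha|z|+\delta c/(2T)\quad\text{whenever }T\ge T_0\text{ and }|z|\le2b_*\Lambda/T .$$

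Put $\vartheta=\delta c/T_0$ and $\phi_\pm(x)=\phi_0(x)\mp\alpha x\ge0$. Extend $\phi_\pm$ linearly outside $I$ and mollify $(\phi_\pm-\vartheta/2)^+$ with a sufficiently narrow kernel. This gives smooth convex functions $g_\pm\ge0$ that vanish near 0 and satisfy $\phi_\pm-\vartheta\le g_\pm\le\phi_\pm$ on $I$.

Use the system $g/c,\ g_+/c,\ g_-/c$. It is regular for some $K$, and its feasible set contains $\mathbb L_I$. Let $x$ belong to that set.

If $T<T_0$, put $x'=x$. Then $\mathrm E[\phi_0(x')]=\mathrm E[\phi_+(x)]\le\eta+\vartheta\le(1+\delta)\eta$.

If $T\ge T_0$, let $S=\{|x|>\tau\}$. The constraint on $g$ gives $P_0(S)\le\Lambda/T$ and $\mathrm E[x^2;S^c]\le3\delta\eta$. Put $x'=x$ on $S$ and $x'=\mathrm E[x\mid S^c]$ on $S^c$. The latter value has modulus $|\mathrm E[x;S]|/P_0(S^c)\le2b_*\Lambda/T$. Therefore

$$\begin{aligned}\mathrm E[\phi_0(x')]&\le\mathrm E[\phi_0(x);S]+\alpha|\mathrm E[x;S]|+\delta\eta/2\\&=\max_\pm\mathrm E[\phi_\pm(x);S]+\delta\eta/2\\&\le\eta+\vartheta\Lambda/T+\delta\eta/2\le(1+\delta)\eta .\end{aligned}$$

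In both situations $x''=x'/(1+\delta)\in\mathbb L_I$. Moreover, $T\,\mathrm E[(x-x')^2]\le3\delta c$ and $T\,\mathrm E[(x'-x'')^2]\le\delta^2c/\kappa$. □

### A.8 Proof of Lemma 3

Let $P_0$ be uniform on $\Xi=\{1,\dots,n\}\times[0,1]$. Draw independent uniform shifts $U_1,\dots,U_n$, and give the point $(j,u)$ the label $u+U_j\bmod1$. Let $H=1$ if the $T$ inputs have distinct first coordinates and their vector of labels lies in $A$. Otherwise let $H=0$.

Applying $L$ to the label gives a feasible LR. Hence $V>2\varepsilon$ for every choice of the shifts, once $n$ is large. On the other hand, any fixed run returns 1 with probability at most $|A|$.

On the zero function, a valid procedure outputs at most $\varepsilon$ with probability at least $2/3$. Its runs on that function do not depend on the shifts. With probability at least $1-R|A|$, all of them also return 0 for $H$, and the procedure behaves identically. Its average error probability on $H$ is therefore at least $2/3-R|A|$. This must be at most $1/3$. □

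### A.9 Proof of Theorem 1

Sufficiency follows from Proposition 1 and Theorem 3, each with accuracy $\varepsilon/3$, and $M=e^K/\varepsilon$. For necessity, take $c=1$ and write $\psi(x)=\phi(1+x)/x^2$.

*Case 1: (A) fails.* By convexity, $\phi(t)\le C_0t$ for $t\ge1$ and some $C_0$. Choose $q\in(0,1)$ with $2C_0q+\phi(1-q)\le1$. For $0<p\le q/T$, the function

$$L=1-\frac qT+\frac q{Tp}1_{[0,p]}$$

is feasible. The event that some input lies in $[0,p]$ has probability at least $1-e^{-q}$ under $L$, and measure at most $Tp$. Let $p\to0$ in Lemma 3. Then $R^*=\infty$ for every $T$ and every $\varepsilon<(1-e^{-q})/2$.

If (B) fails, then $\liminf_{x\to0}\psi(x)<\infty$, so $\phi'(1)=0$. Consider the LR that equals $1+x$ on a set of measure $\lambda/T$ and is constant elsewhere. For fixed $\lambda$ and fixed small $x$, its divergence $D_T$ satisfies

$$T\,D_T\to\lambda\phi(1+x)\quad\text{as }T\to\infty.\tag{6}$$

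*Case 2: $\liminf\psi=0$.* Given $z\ge4$, choose $0<|x|\le1/2$ with $z^2\psi(x)\le1/2$, and put $\lambda=z^2/x^2$. By (6), this LR is feasible for large $T$. Let $N_1$ count the inputs in the set, and let

$$A=\{\mathrm{sgn}(x)(N_1-\lambda)>z\sqrt\lambda/2\}.$$

By Chebyshev's inequality, $|A|\le4/z^2$, while $A$ has probability at least $1-6/z^2>1/2$ under $L$. Lemma 3 gives $\sup_TR^*(T,1,1/4)\ge z^2/12$, and $z$ is arbitrary.

*Case 3: $0<\liminf\psi<\limsup\psi$.* For small $x\ne0$, put $\lambda=1/\phi(1+x)$ and $p=\lambda/T$. Let $P_0$ be uniform on $\{1,\dots,n\}$, and mark each point independently with probability $p$. Let $N_1$ count the marked inputs in a run. Set $H=1$ if the inputs are distinct and $\mathrm{sgn}(x)(N_1-\lambda)>0$, and $H=0$ otherwise.

We first compute $V$. Apart from repeated inputs, the mean of $H$ depends only on the probability of the marked set, and is monotone in it. By Jensen's inequality, the cheapest way to attain a given probability uses an LR that is constant on the marked set and on its complement. For such LRs, repeats are negligible as $n\to\infty$.

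By (6), for any small $\delta>0$, the value $1+(1-\delta)x$ on the marked set is strictly feasible for large $T$, and $1+(1+\delta)x$ is strictly infeasible. Letting $n\to\infty$ and then $T\to\infty$, we conclude that $V$ converges in probability to

$$v(x)=\Pr\{\mathrm{sgn}(x)(\mathrm{Poisson}(\lambda(1+x))-\lambda)>0\}.$$

Suppose $x\to0$ along a sequence with $\psi(x)\to\psi_0\in(0,\infty]$. Then $\lambda\to\infty$ and $|x|\sqrt\lambda\to\psi_0^{-1/2}$. Thus $v(x)\to\Phi(\psi_0^{-1/2})$, where $\Phi$ is the standard normal distribution function. Sequences attaining the lower and upper limits of $\psi$ therefore give different limiting values. Fix $\varepsilon$ smaller than a third of the gap.

We now show that a bounded number $R$ of runs cannot distinguish the two models. Take one $x$ from each sequence, with the same $n$ and $T$, and let $\lambda$ denote the smaller of the two parameters. In each model define

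$$g_j=\mathrm{sgn}(x)\,\frac{1_{\{j\text{ marked}\}}-p}{\sqrt{Tp(1-p)}} .$$

In both models these variables are independent, with mean 0 and variance $1/T$. They satisfy $T\,\mathrm E|g_j|^3\le\sqrt{2/\lambda}$ for large $T$. A run with distinct inputs reveals only whether $\sum_tg_{\xi_t}>0$.

Fix the procedure's own randomness. The procedure is then a decision tree with at most $2^R$ leaves. Each leaf prescribes the signs of at most $R$ such sums.

Replace each sign indicator by a smooth step of width $\tau$. By the Berry-Esseen theorem, the probability of the leaf changes by at most $CR(\tau+\lambda^{-1/2})$. The smoothed product involves at most $RT$ variables, and its third derivative in each is at most $CR^3\tau^{-3}$. Exchange these variables between the two models one at a time, as in Lindeberg's method. The first two moments agree, so the expectation changes by at most $CR^4\tau^{-3}\lambda^{-1/2}$.

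With $\tau=\lambda^{-1/8}$, the output distributions in the two models are within $C2^RR^4\lambda^{-1/8}$ in TV. This tends to zero along the sequences. A procedure with error probability at most $1/3$ would force the distance to be at least $1/3-o(1)$. Hence $\sup_TR^*(T,1,\varepsilon)=\infty$. □

### A.10 Proof of Theorem 4

For the lower bound, note that $R^*\ge1$. If $1\le M<M(3\varepsilon)$, some feasible $L$ satisfies $\mathrm E[(\prod_tL_t-M)^+]>3\varepsilon$. Realize $L$ on $[0,1]$ and apply Lemma 3 to $A=\{\prod_tL>M\}$, which has measure at most $1/M$.

For the upper bound, use the interval $I$ in (5). Smoothness at 1 and convexity allow $\kappa\ge1/(C_\phi b_*)$. Let $f_1=\phi_0/c$ on $I$, extended with constant second derivative on each side. This system is $K$-regular with $K\le(b_*(c+1/c)/\varepsilon)^{C_\phi}$, and its feasible set is exactly $\mathbb L_I$. In particular, $\pi(M(\varepsilon/2))\le\varepsilon/2$. Apply Theorem 3 with accuracy $\varepsilon/4$ and $M=M(\varepsilon/2)$, and use (5). □

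### A.11 Proof of Corollary 1

Let $p(v)$ be the worst-case probability of $\{G>v\}$, so that $V_u(\beta)=\inf\{v:p(v)\le\beta\}$. By Proposition 1 and Theorem 3, for each fixed $v$ we have $|\hat V(v)-p(v)|\le\varepsilon$ with probability at least $0.9$. The function $\hat V$ is nonincreasing.

Thus $\Pr\{\hat v\le v\}\ge0.9$ for every $v>V_u(\beta-\varepsilon)$, and $\Pr\{\hat v\ge v\}\ge0.9$ for every $v<V_u(\beta+\varepsilon)$. Take monotone limits in $v$ and apply a union bound. □
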